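# Half-Duplex Wireless Networked Control without a Scheduling Side Channel: Exact Stability Conditions under Independent Packet Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper studies wireless networked control systems whose half-duplex radios must decide when to transmit and when to listen from their own lossy packets, without reliable grants or acknowledgments. We assume independent losses that look like silence, packets of unrestricted size, a common clock, and schedules that depend on the packet history but not on plant-state values. For networks in which each link is affected only by the actions of its two ends, we prove that a set of controllable linear plants can be stabilized in mean square iff a finite system of linear inequalities is feasible. We then solve this system in the main cases. If the sensor and the actuator of a plant with spectral radius $\rho$ share a radio, and both directions lose packets with probability $p$, the condition is $p\rho^3<1$. It lies strictly between the known conditions $p\rho^2<1$ for centralized scheduling and $p\rho^4<1$ for round robin. We also give closed forms for unequal links and for separate radios. Finally, we consider any interference-free reciprocal mesh with one controller and any number of plants, each attached to one node. All plants can be stabilized together iff each one satisfies the same cubic condition, with $p$ replaced by its max-cut loss probability.

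## I. Introduction

Wireless networked control systems (WNCSs) close feedback loops over radio links and are a building block of the Industrial Internet of Things. Measurements travel to a remote controller over an uplink, commands return over a downlink, and both can be lost. The first design question is how unreliable the links may be before an unstable plant can no longer be stabilized.

When all links can operate simultaneously, a plant with spectral radius $\rho$ requires $p\rho^2<1$, where $p$ is the loss probability of the worse link [2]. For estimation and control across an erasure network, Gupta et al. obtained the same condition with $p$ replaced by a max-cut loss probability [3].

Huang, Liu, Li, Vucetic and Savkin [1] considered a *half-duplex* (HD) controller, which cannot receive while it transmits. They proved that adaptive scheduling still achieves $p\rho^2<1$, whereas round robin needs $p\rho^4<1$ for a one-step controllable plant. Later work treats several plants and frequencies [4], energy harvesting [5], and the related age-of-information problem [6]. In all of these, a central decision takes effect at every device in the same slot. Stabilization through HD Gaussian relays with fixed transmission phases is studied in [7].

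The adaptive policy of [1] therefore relies on a second, perfect channel. The sensor must be told when to transmit and when to keep quiet, and the controller must be told whether its command arrived. Stability is decided by long outages, which are exactly the periods in which such messages would be lost. Round robin needs no such messages. This raises a question: *how much of the gap between $p\rho^2<1$ and $p\rho^4<1$ can be recovered when the schedule must be agreed over the lossy HD links themselves?*

The closest result comes from interactive coding. Ghaffari, Haeupler and Sudan [8] showed that two parties who adaptively transmit or listen, and who can detect corruptions using shared randomness, tolerate any adversarial error rate below $2/3$ and no higher rate. The constant in our symmetric two-node case is theirs. Their result does not cover unequal links, more nodes or competing loops. The multi-party results in [9], [10] concern protocol simulation and do not determine the outage exponent of adaptive HD scheduling.

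We answer the question for the model of Section II, which has independent losses and schedules that ignore plant-state values. Our contributions are as follows.

- We derive a necessary and sufficient stability condition for arbitrary topologies and any number of plants. Necessity assumes that third parties interfere only at receive-only nodes. Sufficiency uses a policy that runs timeouts of many lengths side by side, so that the nodes act consistently in almost all slots under every loss pattern.
- We solve the single-hop system of [1] without its side channel, for arbitrary loss probabilities. For equal links, the condition is $p\rho^3<1$ if the sensor and the actuator share a radio. It is $p\rho^{5/2}<1$ if they have separate radios and the actuator only receives.
- We solve every interference-free reciprocal mesh with one controller and single-node plants. The condition is a max-cut condition with $\rho^3$ in place of $\rho^2$, imposed on each plant separately. Thus the plants do not compete for stability, although they share relays and there is no central scheduler.

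Section II describes the model, and Section III derives the general condition. Sections IV and V treat single-hop systems and meshes, respectively. Section VI evaluates the thresholds, and Section VII concludes.

*Notations:* $\mathbb 1(\cdot)$ denotes an indicator, $\rho(\mathbf A)$ a spectral radius and $(\cdot)^\top$ a transpose. The actions "transmit" and "listen" are written $\mathrm T$ and $\mathrm L$.

## II. System Model

### A. Dynamic Plants

There are $N$ plants. Plant $m$ evolves as
$$\mathbf x_{m,k+1}=\mathbf A_m\mathbf x_{m,k}+\mathbf B_m\mathbf u_{m,k}+\mathbf w_{m,k},\tag{1}$$
where $\mathbf w_{m,k}$ is zero-mean white Gaussian noise with covariance $\mathbf R_m\succ0$, and $\mathbf x_{m,0}$ has a finite second moment. The noises, the initial states and the randomness of the network are independent.

As in [1], we assume that $\rho_m\triangleq\rho(\mathbf A_m)>1$ and that each plant is $v$-step controllable, i.e., $(\mathbf A_m+\mathbf B_m\mathbf K_m)^v=\mathbf 0$ for some gain $\mathbf K_m$. Every controllable plant has this property for some $v$.

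**Definition 1.** Given $\mathbf Q_m\succ0$, plant $m$ is *stabilized* if
$$J_m\triangleq\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\mathbb E\big[\mathbf x_{m,k}^\top\mathbf Q_m\mathbf x_{m,k}\big]<\infty .$$

### B. Wireless Channels

The network has $\nu$ nodes with a common clock, and a set $\mathcal L$ of $\ell$ directed links. The controller is at node $\mathsf c$. The sensor and the actuator of plant $m$ are at nodes $\mathsf s_m,\mathsf a_m\ne\mathsf c$, which may coincide.

In each slot, every node prepares a packet of unrestricted size and chooses an action from a finite set, such as $\{\mathrm T,\mathrm L\}$. Under the joint action $\mathbf a$, link $e$ delivers its sender's packet with probability $1-p_e(\mathbf a)$, independently of the other links and of the past. Here $0<p_e(\mathbf a)\le1$, and $p_e(\mathbf a)=1$ means that the link is off. We write
$$g_e(\mathbf a)\triangleq-\ln p_e(\mathbf a).$$
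A link that does not deliver gives its receiver no information. In particular, a loss cannot be told from silence. As noted in [8], on-off signalling would otherwise provide a perfect side channel.

A node is *passive* if it has a single action and no outgoing link.

**Assumption 1.** Unless the receiver of link $e$ is passive, $p_e(\mathbf a)$ depends only on the actions of the two ends of $e$.

This allows HD operation, frequency selection, and collisions at a receive-only actuator. It excludes interference by a third node at a receiver that takes part in the scheduling.

### C. Scheduling Policies

A packet consists of a header and a payload. Under a *policy*, the action and the header of a node are functions of the slot index, a random seed shared by all nodes, and the headers that the node has received, together with their links and slots. Grants and acknowledgments are allowed, but they must travel in headers. As in [1], the schedule does not depend on the values of the plant states.

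### D. Control Laws

The sensors measure the states perfectly, and commands are computed only at the controller. Formally, a *chain* for plant $m$ is a chronologically ordered sequence of deliveries leading from $\mathsf s_m$ through $\mathsf c$ to $\mathsf a_m$. The input $\mathbf u_{m,k}$ may be any function of the seed, the deliveries up to slot $k$, and those states $\mathbf x_{m,j}$ for which slots $j,\dots,k$ contain a chain.

Our converse covers all such laws. Our construction needs only a clock and the $v$-command actuator buffer of [1].

## III. Analysis of Scheduling without a Side Channel

### A. Cuts and Views

A set $D\subseteq\mathcal L$ is a *cut* of plant $m$ if $\mathcal L\setminus D$ contains no directed path from $\mathsf s_m$ to $\mathsf c$, or none from $\mathsf c$ to $\mathsf a_m$. Let $\mathcal D_m$ be the family of these cuts.

Suppose that the links in $D$ stay silent for a long time. Node $i$ then hears only from the set $V_i(D)$ of nodes that have a directed path to $i$ avoiding $D$, including $i$ itself. The *view* of node $i$ is
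$$D_i\triangleq\{e\in D:\text{ the receiver of }e\text{ lies in }V_i(D)\}.$$

**Lemma 1.** If $D$ and $D'$ agree on all links whose receivers lie in $V_i(D)$, then $V_i(D')=V_i(D)$ and $D'_i=D_i$. In particular, $V_i(D)=V_i(D_i)$, so the view determines $V_i(D)$.

*Proof:* A path to $i$ that avoids $D$ stays in $V_i(D)$, so it also avoids $D'$. Every link into $V_i(D)$ from outside belongs to $D$, and hence to $D'$. Thus $V_i(D')=V_i(D)$, and the views coincide. ∎

### B. Local Rules

A *local rule* $\sigma$ gives each node $i$ a map $\sigma_i$ from its views to its actions. It produces the joint action $\sigma(D)\triangleq(\sigma_i(D_i))_i$. Define
$$W(\sigma,D)\triangleq\sum_{e\in D}g_e(\sigma(D)).\tag{2}$$
Under the joint action $\sigma(D)$, the links in $D$ stay silent for one more slot with probability $e^{-W(\sigma,D)}$. There are finitely many local rules. For a probability distribution $\mu$ on them, let $W(\mu,D)\triangleq\sum_\sigma\mu(\sigma)W(\sigma,D)$.

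### C. Existence of a Stabilizing Policy

**Theorem 1.** Under Assumption 1, there exist a policy and control laws that stabilize all $N$ plants iff some distribution $\mu$ on local rules satisfies
$$W(\mu,D)>2\ln\rho_m\qquad\text{for all } m\text{ and all }D\in\mathcal D_m.\tag{3}$$
Sufficiency holds without Assumption 1, with a deterministic policy that restarts periodically.

*Proof:* See Appendices A and B. ∎

For one plant, (3) reads $2\ln\rho<\Gamma$, where
$$\Gamma\triangleq\max_\mu\min_{D\in\mathcal D_1}W(\mu,D)$$
is the value of a linear program.

**Remark 1.** Condition (3) involves only sets of links that are permanently silent. Real links flicker, and a node may then act on an outdated report from a neighbor. Timeouts are the usual way to detect failures [11], but a link can flicker on the time scale of any given timeout. Appendix B uses $M$ geometrically spaced timeouts. For every loss pattern, the time-averaged number of disturbed timeouts is bounded independently of $M$.

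**Remark 2.** The two thresholds of [1] reappear as special cases. Let $p_s,p_c$ be the uplink and downlink loss probabilities, and put $E_s\triangleq-\ln p_s$ and $E_c\triangleq-\ln p_c$. If the controller's action alone selects the active link, the rule "select the uplink iff it belongs to $D$" gives $\Gamma=\min\{E_s,E_c\}$. If all actions follow a fixed timetable, both proofs apply with constant rules only. The value is then
$$\max_{0\le\beta\le1}\min\{\beta E_s,(1-\beta)E_c\}=\Big(\frac1{E_s}+\frac1{E_c}\Big)^{-1},\tag{4}$$
which gives $p\rho^4<1$ for equal links.

## IV. Single-Hop Case: Closed-Form Stability Conditions

Consider one plant. The sensor and the controller each choose $\mathrm T$ or $\mathrm L$. The uplink is on iff the sensor transmits and the controller listens. Links leaving the controller are on iff the controller transmits and the sensor listens. When on, the uplink and the downlink have loss probabilities $p_s,p_c\in(0,1)$. We study two layouts.

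*Case 1 (shared radio):* The sensor and the actuator are at the same node, as on a vehicle or a robot.

*Case 2 (separate radios):* The actuator is a passive node whose reception is blocked when the sensor transmits. The sensor hears the controller over a third link, the *grant link*, with loss probability $p_f\in(0,1]$. Put $E_f\triangleq-\ln p_f$.

Both cases satisfy Assumption 1.

**Theorem 2.** The plant can be stabilized iff $2\ln\rho<\Gamma$. In Case 1,
$$\frac1\Gamma=\frac1{E_s}+\frac1{E_c}-\frac1{E_s+E_c},\tag{5}$$
and in Case 2,
$$\frac1\Gamma=\max\Big\{\frac1{E_c},\ \frac1{E_s}+\frac{E_s}{(E_s+E_f)(E_c+E_f)}\Big\}.\tag{6}$$
If all loss probabilities equal $p$, the conditions are $p\rho^3<1$ and $p\rho^{5/2}<1$, respectively.

*Proof:* See Appendix C. ∎

**Remark 3.** The last term of (5) is the exact gain of adaptation over the best timetable (4). With a shared radio, this gain never restores the centralized value $\min\{E_s,E_c\}$. For equal links, the three rules in Appendix C correspond to the three rounds of the adaptive exchange block of [8].

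**Remark 4.** Formula (6) gives (4) at $p_f=1$, and it tends to the centralized value as $p_f\to0$. If $p_s\ge p_c$, any loss of grants strictly lowers the threshold. If $p_s<p_c$, a sufficiently good but imperfect grant link costs nothing.

## V. Extension to Mesh Networks with Multiple Plants

A *reciprocal mesh* is a connected undirected graph of HD nodes. Each edge $e$ carries two opposite links with the same loss probability $q_e\in(0,1)$. A link is on iff its sender transmits and its receiver listens. A listening node can thus hear several neighbors, as in the interference-free model of [12].

Each plant is attached to one node $\mathsf s_m=\mathsf a_m$, and every node may relay. The *max-cut loss probability* of plant $m$ is
$$\bar p_m\triangleq\max_{U:\ \mathsf c\in U,\ \mathsf s_m\notin U}\ \prod_{e\text{ joins }U\text{ and }U^c}q_e .$$

**Theorem 3.** In a reciprocal mesh with one controller, all $N$ plants can be stabilized together iff
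$$\bar p_m\,\rho_m^3<1\qquad\text{for every }m.\tag{7}$$

*Proof:* See Appendix D. ∎

**Remark 5.** If all links were always on, Theorem 1 would give $\bar p_m\rho_m^2<1$, in agreement with [3]. Hence HD operation without a side channel removes exactly one third of the admissible range of $\ln\rho_m$, for every topology and every $N$. Condition (7) can be checked with one minimum-cut computation per plant.

**Remark 6.** The proofs also have a worst-case form. Let $\kappa$ be the edge connectivity between $\mathsf c$ and $\mathsf s_m$, and let an adversary choose the erasures. Give weight one to each link that is on. Lemma 2 and the rules of Appendix D then guarantee a round trip within $T$ slots despite $(2/3-\epsilon)\kappa T$ erasures, for any $\epsilon>0$ and suitably large $T$. Conversely, Step 1 of Appendix A and inequality (15) show that $2\kappa T/3$ erasures defeat every deterministic policy. This extends the $2/3$ erasure threshold underlying [8] from one edge to every graph.

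Reciprocity cannot be dropped. In the next example, a single silent link breaks the loop for every $\nu$, yet the threshold depends on $\nu$.

**Proposition 1.** Let $\nu\ge2$ HD nodes form a one-way ring whose links, when on, have loss probability $p$. Place the controller at one node and a plant at another. The plant can be stabilized iff $p\rho^{2+2/\nu}<1$.

*Proof:* Put $E=-\ln p$. Every nonempty $D$ is a cut. Call a node *deaf* if its incoming link is in $D$. A deaf node always has the same view.

Suppose that $h$ nodes transmit when deaf under a rule $\sigma$. The $\nu$ one-link cuts then have total weight at most $(\nu-h)E$, and $W(\sigma,\mathcal L)\le hE$. Averaging over these $\nu+1$ cuts gives $\Gamma\le\nu E/(\nu+1)$.

For the reverse bound, number the nodes $1,\dots,\nu$ and draw $j$ uniformly from $\{0,\dots,\nu\}$. A deaf node transmits iff its number is $j$, and all other nodes transmit. If $D=\mathcal L$, one link is on whenever $j\neq0$. Otherwise some deaf node has a predecessor that is not deaf, and the link between them is on with probability $\nu/(\nu+1)$. ∎

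## VI. Numerical Results

The grain-storage plant in [1] has $\rho=1.2$. The table gives the supremum of the admissible uplink loss probability $p_s$, computed from Remark 2 and Theorem 2.

| Scheduling | All links equal | $p_c=p_f=0.1$ |
|---|---|---|
| Perfect side channel [1] | $\rho^{-2}=0.694$ | $0.694$ |
| No side channel, separate radios | $\rho^{-5/2}=0.634$ | $0.692$ |
| No side channel, shared radio | $\rho^{-3}=0.579$ | $0.689$ |
| Best fixed timetable | $\rho^{-4}=0.482$ | $0.648$ |

When the controller's links are much better than the uplink, in-band coordination recovers most of the gap. For equal links it does not. At $p=0.65$, for example, the centralized condition holds, but no policy in our class stabilizes either layout.

## VII. Conclusions

We have determined when HD nodes can stabilize remote plants while agreeing on their schedule over independently lossy links. Under Assumption 1, the answer is a linear feasibility problem over local views. It has closed-form solutions for single-hop systems and for reciprocal meshes with one controller.

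The results concern stability only. Our policy uses long epochs, and its average cost may be large. Cost-optimal policies, fading channels, interference at active receivers and schedules that depend on plant-state values remain to be studied.

## Appendix A: Proof of Necessity in Theorem 1

Fix a policy and control laws. Realize the channels by independent uniform variables $\xi_{e,r}$ on $[0,1]$, so that link $e$ delivers in slot $r$ iff $\xi_{e,r}>p_e(\mathbf a_r)$. Let $\omega$ collect these variables and the seed. It determines all actions, headers and deliveries.

Fix $1\le t\le k$ and consider the window of slots $k-t,\dots,k-1$. Let $O^m_{k,t}$ be the event that this window contains no chain for plant $m$. For $D\subseteq\mathcal L$, the *$D$-run* uses the same $\omega$, except that links in $D$ deliver nothing during the window. Denote its joint actions by $\mathbf a^D_r$.

*Step 1: Every policy acts by local rules.* Let $i$ be a node that is not passive, and suppose that $D_i=D'_i$. By Lemma 1, $U\triangleq V_i(D)=V_i(D')$, and $D,D'$ agree on the links with receivers in $U$. No node of $U$ is passive.

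We claim that all nodes of $U$ have the same histories in the $D$-run and the $D'$-run. This is true at the start of the window. If it is true before slot $r$, these nodes choose the same actions and headers in slot $r$. A link with its receiver in $U$ either belongs to both $D$ and $D'$, or belongs to neither and has its sender in $U$. In the first case it is silent in both runs. In the second, Assumption 1 gives it the same outcome in both. The claim follows by induction.

Passive nodes have only one action. Hence, for each $\omega$ and each slot $r$ of the window, there is a local rule $\sigma^r$ with $\mathbf a_r^D=\sigma^r(D)$ for all $D$. If $\mu_\omega$ is the empirical distribution of these $t$ rules, then
$$Y_D\triangleq\sum_{r=k-t}^{k-1}\sum_{e\in D}g_e(\mathbf a^D_r)=t\,W(\mu_\omega,D).\tag{8}$$

*Step 2: Probability of an outage.* The true run and the $D$-run coincide until a link of $D$ delivers in the window. So $D$ is silent throughout the window of the true run iff $\xi_{e,r}\le p_e(\mathbf a_r^D)$ for all $e\in D$ and all $r$ in the window. The $D$-run does not depend on these variables. Conditioning on the rest of $\omega$ shows that this event has probability $\mathbb E[e^{-Y_D}]$. Therefore
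$$\mathbb P[O^m_{k,t}]\ge\mathbb E[e^{-Y_D}],\qquad D\in\mathcal D_m.\tag{9}$$

Suppose that (3) fails for every $\mu$. By (8), for every $\omega$ there are $m$ and $D\in\mathcal D_m$ with $Y_D\le2t\ln\rho_m$. Thus $\sum_m\sum_{D\in\mathcal D_m}\rho_m^{2t}e^{-Y_D}\ge1$. Taking expectations and using (9) and $|\mathcal D_m|\le2^\ell$, we obtain
$$\sum_m\rho_m^{2t}\,\mathbb P[O^m_{k,t}]\ge2^{-\ell}.\tag{10}$$

*Step 3: Cost of an outage.* Fix a plant and drop its index. Given $\omega$, the event $O_{k,t}$ holds exactly for $t\le t^*$, for some $t^*\in\{0,\dots,k\}$. The inputs before slot $k$ then depend only on states $\mathbf x_j$ with $j<k-t^*$. By (1), $\mathbf x_k$ is the sum of $\sum_{t=1}^{t^*}\mathbf A^{t-1}\mathbf w_{k-t}$ and a term independent of these noises. Hence
$$\mathbb E[\mathbf x_k^\top\mathbf Q\mathbf x_k]\ge\sum_{t=1}^k\mathbb P[O_{k,t}]\operatorname{Tr}\big(\mathbf Q\mathbf A^{t-1}\mathbf R(\mathbf A^{t-1})^\top\big)\ge c_0\sum_{t=1}^k\rho^{2t}\,\mathbb P[O_{k,t}].$$
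The second inequality uses $\mathbf Q,\mathbf R\succ0$ and $\|\mathbf A^{t-1}\|_F\ge\rho^{t-1}$. The constant $c_0>0$ can be taken common to all plants.

Summing over the plants and using (10), the total cost in slot $k$ is at least $c_02^{-\ell}k$. So $J_m=\infty$ for some $m$. ∎

## Appendix B: Proof of Sufficiency in Theorem 1

The inequalities (3) are strict, so we may take $\mu$ rational. There is then a list of local rules $\sigma^1,\dots,\sigma^n$ such that
$$\Lambda_m\triangleq\min_{D\in\mathcal D_m}\frac1n\sum_{r=1}^nW(\sigma^r,D)>2\ln\rho_m\qquad\text{for all }m.\tag{11}$$

### A. The Policy

Fix a large integer $M$, and put $H=2^M$ and $T=nMH$. Time is divided into *epochs* of $T+v$ slots, and all nodes clear their memories between epochs. The first $T$ slots of an epoch form $H$ *blocks*, indexed by $b=1,\dots,H$. Each block consists of $M$ *sub-blocks* of $n$ slots, indexed by $j=0,\dots,M-1$. In the last $v$ slots, the nodes use fixed actions and ignore receptions.

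*Payloads.* At the start of the epoch, sensor $m$ takes a sample $\mathbf x$. When the controller obtains it, the controller computes the commands
$$\mathbf K_m(\mathbf A_m+\mathbf B_m\mathbf K_m)^i\mathbf A_m^{T}\,\mathbf x,\qquad i=0,\dots,v-1,\tag{12}$$
where $\mathbf A_m^T$ is the $T$th power. Every packet carries all samples and commands that its sender held at the start of the current block.

If $\mathsf a_m$ holds (12) after block $H$, it applies these commands in the last $v$ slots. Otherwise, the epoch *fails* for plant $m$. All other inputs are zero.

*Headers.* Each node keeps a log of entries $(e,b)$, meaning that link $e$ delivered in block $b$. Its header is its log at the start of the current block. At the end of a block, it adds the entries for its own receptions and all entries of the headers it received.

*Actions.* For $b>\nu2^j$, define the window of blocks
$$I(b,j)\triangleq\{b-\nu2^j,\dots,b-1\}.$$
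In sub-block $j$ of block $b$, node $i$ forms the set $\hat D$ of links for which its log has no entry dated in $I(b,j)$. In the $r$th slot of the sub-block, it plays $\sigma^r_i(\hat D_i)$. For $b\le\nu2^j$, it plays a fixed action.

Let $Z_b$ be the set of links that deliver nothing in block $b$. All actions in block $b$ are determined by $Z_1,\dots,Z_{b-1}$. Whether the epoch fails is determined by $Z_1,\dots,Z_H$.

### B. A Bound for Every Loss Pattern

**Lemma 2.** Let $C=\nu+2\nu^2+8\nu\ell$. If the epoch fails for plant $m$, then
$$\sum_{b=1}^H\ \sum_{k\in\text{block }b}\ \sum_{e\in Z_b}g_e(\mathbf a_k)\ \ge\ \Big(1-\frac CM\Big)T\Lambda_m.\tag{13}$$

*Proof:* Split $I(b,j)$ into $\nu$ consecutive *segments* of $2^j$ blocks. A link is *busy* for $(b,j)$ if it delivers in every segment. It is *dead* for $(b,j)$ if it delivers nothing in $I(b,j)\cup\{b\}$.

A *progress block* is one in which some node first obtains the sample or the commands of plant $m$. There are at most $2\nu$ such blocks. Call $(b,j)$ *good* if

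1. $b>\nu2^j$;
2. $I(b,j)$ contains no progress block;
3. every link is busy or dead for $(b,j)$.

*Most pairs are good.* Condition 1 excludes at most $\sum_j\nu2^j\le\nu H$ pairs. A given block lies in $I(b,j)$ for at most $\nu2^j$ values of $b$, so condition 2 excludes at most $2\nu^2H$ further pairs.

For condition 3, fix a link. A *gap* is a maximal interval of blocks of the epoch in which this link delivers nothing. If the link is neither busy nor dead for $(b,j)$, then some gap $G$ contains a whole segment but does not contain $I(b,j)\cup\{b\}$. Hence $|G|\ge2^j$, and the first or last block of $G$ lies in $I(b,j)\cup\{b\}$. The number of pairs that one gap can spoil is therefore at most
$$\sum_{j:\,2^j\le|G|}2(\nu2^j+1)\le8\nu|G|.$$
The gaps of one link have total length at most $H$, so condition 3 excludes at most $8\nu\ell H$ further pairs. At least $(M-C)H$ pairs are good.

*In a good pair, the nodes act consistently.* Let $(b,j)$ be good, and let $D$ be its set of dead links. Fix a node $i$ and its set $\hat D$. Log entries are always true, so $D\subseteq\hat D$.

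Let $e\notin D$ have its receiver in $V_i(D)$. This receiver has a path to $i$ consisting of at most $\nu-1$ busy links. Link $e$ delivers in the first segment, and the $h$th link of the path delivers in segment $h+1$. An entry for $e$ thus reaches $i$ before block $b$, so $e\notin\hat D$. Lemma 1 gives $\hat D_i=D_i$. Consequently, the joint actions of the sub-block are $\sigma^1(D),\dots,\sigma^n(D)$.

*In a good pair, $D$ is a cut.* During $I(b,j)$, the set of nodes holding the sample and the set holding the commands do not change. Every link outside $D$ delivers in this window. So both sets are closed under following links outside $D$.

If $D\notin\mathcal D_m$, the first set contains $\mathsf c$, because it contains $\mathsf s_m$. The second set then contains $\mathsf c$, and hence $\mathsf a_m$. This contradicts the failure of the epoch.

Finally, $D\subseteq Z_b$ and $g_e\ge0$. By (11), each good pair contributes at least $n\Lambda_m$ to the left side of (13). ∎

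### C. Stability

Given the earlier blocks, the probability that $Z_b$ equals a prescribed set is at most the probability that all links of that set are silent in block $b$. So the probability of a sequence $(Z_1,\dots,Z_H)$ is at most the exponential of minus the left side of (13). There are at most $2^{\ell H}$ sequences. The failure probability $f_m$ therefore satisfies
$$-\frac1T\ln f_m\ge\Big(1-\frac CM\Big)\Lambda_m-\frac{\ell\ln2}{nM}.$$
By (11), we can choose $M$ so that $f_m\rho_m^{2(T+v)}<1$ for all $m$.

Drop the plant index. In a successful epoch, the commands (12) reduce the contribution of the sample to $(\mathbf A+\mathbf B\mathbf K)^v\mathbf A^T\mathbf x=\mathbf 0$. Failure is independent of the sample and of the noise. The second-moment matrix at the start of an epoch thus evolves as
$$\mathbf P\ \mapsto\ f\,\mathbf A^{T+v}\mathbf P(\mathbf A^{T+v})^\top+\sum_{i=0}^{T+v-1}\mathbf A^i\mathbf R(\mathbf A^i)^\top .$$
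Its iterates are bounded because $f\rho^{2(T+v)}<1$. Within an epoch, the state is one of finitely many linear functions of the sample and the noises. Hence $\sup_k\mathbb E\|\mathbf x_k\|^2<\infty$. ∎

## Appendix C: Proof of Theorem 2

Put $(F,G)=(E_c,E_c)$ in Case 1 and $(F,G)=(E_f,E_c+E_f)$ in Case 2. Define $\Phi$ by
$$\frac1\Phi=\frac1{E_s}+\frac{E_s}{(E_s+F)G}.$$
We must show that $\Gamma=\Phi$ in Case 1 and $\Gamma=\min\{E_c,\Phi\}$ in Case 2. Consider three cuts:

- $D^1$ consists of the uplink;
- $D^2$ consists of the uplink and the link into the sensor;
- $D^3$ consists of all links leaving the controller.

Call the sensor or the controller *deaf* if its incoming link is in $D$. A deaf node always has the same view. For a local rule, let $(\alpha_s,\alpha_c)$ be the actions that the sensor and the controller take when deaf.

### A. Upper Bound

The controller is deaf under $D^1$ and $D^2$, and the sensor is deaf under $D^2$ and $D^3$. This gives the following upper bounds on $W(\sigma,\cdot)$.

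| $(\alpha_s,\alpha_c)$ | $D^1$ | $D^2$ | $D^3$ |
|---|---|---|---|
| $(\mathrm T,\mathrm L)$ | $E_s$ | $E_s$ | $0$ |
| $(\mathrm L,\mathrm T)$ | $0$ | $F$ | $G$ |
| $(\mathrm L,\mathrm L)$ | $E_s$ | $0$ | $G$ |
| $(\mathrm T,\mathrm T)$ | $0$ | $0$ | $0$ |

In every row,
$$\frac F{E_s}W(\sigma,D^1)+W(\sigma,D^2)+\frac{E_s}GW(\sigma,D^3)\le E_s+F.\tag{14}$$
Averaging over $\mu$ gives $\Gamma\,(F/E_s+1+E_s/G)\le E_s+F$, i.e., $\Gamma\le\Phi$. The cut consisting of the downlink alone gives $\Gamma\le E_c$.

### B. Lower Bound

Complete each of the first three rows to a local rule as follows. A controller that is not deaf transmits. A sensor that is not deaf can see whether the uplink is in $D$. If so, it plays the opposite of $\alpha_c$, and otherwise it listens. These rules attain the entries of the table.

Let $E=\min\{\Phi,G\}$, and give the three rules the probabilities
$$1-\frac EG,\qquad1-\frac E{E_s},\qquad\frac EG+\frac E{E_s}-1 .$$
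They are nonnegative because $(1/E_s+1/G)^{-1}\le E\le\min\{E_s,G\}$. We obtain $W(\mu,D^1)=W(\mu,D^3)=E$. Since $E\le\Phi$, we also have
$$W(\mu,D^2)=E_s+F-E\Big(\frac{E_s}G+\frac F{E_s}\Big)\ge E .$$

In Case 1 there are no other cuts. Also, $1/\Phi$ equals the right side of (5), so $\Phi<E_c=G$ and $\Gamma=\Phi$.

In Case 2 there are three more cuts. Adding the downlink to $D^1$ or $D^2$ changes no action and cannot reduce $W$. If $D$ is the downlink alone, the controller transmits and the sensor listens, so $W=E_c$. Since $G\ge E_c$, we get $\Gamma=\min\{E_c,\Phi\}$.

For equal links, $\Gamma/E_s$ is $2/3$ in Case 1 and $4/5$ in Case 2. Theorem 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

Give edge $e$ the capacity $\gamma_e=-\ln q_e$. Then $\kappa_m\triangleq-\ln\bar p_m$ is the minimum capacity of an edge cut between $\mathsf c$ and $\mathsf s_m$, and (7) says that $\frac23\kappa_m>2\ln\rho_m$.

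### A. Necessity

Let $U$ attain $\bar p_m$. Let $D^{\rm in}$ and $D^{\rm out}$ be the sets of links from $U^c$ to $U$ and from $U$ to $U^c$, and let $D^{\rm both}$ be their union. All three are cuts of plant $m$. By Lemma 1, nodes in $U$ have the same views under $D^{\rm in}$ and $D^{\rm both}$. Nodes in $U^c$ have the same views under $D^{\rm out}$ and $D^{\rm both}$.

Fix a rule $\sigma$ and an edge $e$ joining $i\in U$ and $j\notin U$. Let $a_i,a_j$ be their actions under $D^{\rm both}$. The total contribution of $e$ to the weights of the three cuts is at most
$$\gamma_e\big[\mathbb 1(a_i=\mathrm L)+\mathbb 1(a_j=\mathrm L)+\mathbb 1(a_i\ne a_j)\big]\le2\gamma_e .$$
Summing over the edges and averaging over $\mu$ gives
$$W(\mu,D^{\rm in})+W(\mu,D^{\rm out})+W(\mu,D^{\rm both})\le2\kappa_m.\tag{15}$$
Thus (3) implies (7).

### B. Sufficiency

We construct one distribution $\mu$ with $W(\mu,D)\ge\frac23\kappa_m$ for all $m$ and all $D\in\mathcal D_m$.

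By the max-flow min-cut theorem [13], for each $m$ there are weighted simple paths from $\mathsf c$ to $\mathsf s_m$ with total weight $\kappa_m$, such that the paths using any edge $e$ have total weight at most $\gamma_e$. Fix these paths in the undirected mesh, independently of $D$.

*The rule.* Given $D$, let $X=V_{\mathsf c}(D)$. Let $Y$ be the set of nodes reachable from $\mathsf c$ while avoiding $D$, and put $S=X\cap Y$. Then $D\in\mathcal D_m$ iff $\mathsf s_m\notin S$.

Among the plants with $\mathsf s_m\notin S$, let $m^*$ have the largest $\kappa_m$, with ties broken by index. Each path of plant $m^*$ starts in $S$ and ends outside it. The *exit node* of a path is the node that follows its last node in $S$. Let $\theta\in[0,1]$ be the fraction of the weight $\kappa_{m^*}$ carried by paths whose exit nodes lie in $X\setminus Y$. If $D$ is a cut of no plant, put $\theta=0$.

Draw $\zeta$ uniformly from $[0,3)$. The nodes act as follows:

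- a node outside $Y$ transmits iff $\zeta<1$;
- a node in $Y\setminus X$ always transmits;
- a node in $S$ transmits iff $1\le\zeta<2+\theta$.

*The rule is local for each $\zeta$.* Node $i$ lies in $Y$ iff $\mathsf c\in V_i(D)$, which its view determines. In that case $X\subseteq V_i(D)$, so its view determines $D_{\mathsf c}$ and $X$. A path from $\mathsf c$ to a node of $X$ that avoids $D$ stays in $X$. Hence $D_{\mathsf c}$ also determines $S$, the set $X\setminus Y=X\setminus S$, the plant $m^*$ and the number $\theta$. Let $\mu$ be the resulting distribution on local rules.

*Scores of edges.* The *score* of an edge is three times the expected number of its two links that belong to $D$ and are on. Thus
$$3W(\mu,D)=\sum_e\gamma_e\,\mathrm{score}(e).$$
Every link from $Y$ to $Y^c$, and every link from $X^c$ to $X$, belongs to $D$. This gives the following lower bounds.

| Edge between | Links counted | Score at least |
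|---|---|---|
| $S$ and $X\setminus Y$ | out of $S$ | $1+\theta$ |
| $S$ and $(X\cup Y)^c$ | both | $2+\theta$ |
| $S$ and $Y\setminus X$ | into $S$ | $2-\theta$ |
| $Y\setminus X$ and $Y^c$ | out of $Y\setminus X$ | $2$ |

*Scores of paths.* The score of a path is the sum of the scores of its edges. Take a path of plant $m^*$. Let $\chi=1$ if its exit node lies in $X\setminus Y$, and $\chi=0$ otherwise. From the exit node onward, the path stays in $(Y\setminus X)\cup Y^c$.

Suppose first that $\mathsf s_{m^*}\notin Y$. If the exit node is in $X\setminus Y$, the score is at least $1+\theta$. If it is in $(X\cup Y)^c$, the score is at least $2+\theta$. If it is in $Y\setminus X$, the path must later cross to $Y^c$, so the score is at least $4-\theta\ge2+\theta$. In all cases the score is at least $2+\theta-\chi$.

Suppose instead that $\mathsf s_{m^*}\in Y\setminus X$. If the exit node is in $Y\setminus X$, the score is at least $2-\theta$. Otherwise the path must later cross from $Y^c$ to $Y\setminus X$, so the score is at least $3+\theta$. In both cases the score is at least $2-\theta+\chi$.

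By the definition of $\theta$, the weighted average of $\chi$ over the paths equals $\theta$. So in either situation, the weighted average score is at least $2$. The capacity constraints now give
$$3W(\mu,D)\ge2\kappa_{m^*}\ge2\kappa_m$$
for every $m$ with $D\in\mathcal D_m$. Hence (7) implies (3), and Theorem 1 completes the proof. ∎
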